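# Sufficient Mixing in Sequential Monte Carlo: Error Bounds from the Likelihood Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-sample guarantees for sequential Monte Carlo posterior simulators ordinarily require Markov kernels that decorrelate every function of the parameters, either globally or within modes. This paper shows that one function per cycle is enough. That function is the next importance weight, which under power tempering is a power of the likelihood. The results apply to algorithms with a fixed design, in any model with positive weights of finite variance. If each mutation phase ends with an even number of identical reversible steps, the errors in every posterior probability and in the marginal likelihood are bounded explicitly by the stationary autocovariances of the weights and a sampling term. No spectral gap, ergodicity or smoothness is assumed, and the dependence on the autocovariances is optimal up to a constant. For arbitrary invariant kernels and multinomial resampling, fixed targets for the relative effective sample size and for the between-group relative numerical efficiency of the weight imply mean square error $O(L^2/N)$ for posterior probabilities, with $L$ cycles and $N$ particles. A fixed autocorrelation target gives no such guarantee, and neither do tracking functions chosen without reference to the likelihood. All conditions refer to population values of the diagnostics.

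## 1 Introduction

A sequential Monte Carlo (SMC) posterior simulator carries particles from the prior to the posterior in cycles of reweighting, resampling and Markov mutation. Its cost is dominated by mutation, and every implementation must decide when to end that phase. The sequentially adaptive Bayesian learning (SABL) algorithm of Geweke and Durham (2017) follows a few tracking functions and stops when their relative numerical efficiency (RNE) reaches a target. Other implementations follow autocorrelations of functions of the coordinates (Buchholz et al. 2021). Salomone et al. (2018) describe the choice of the number of steps as an open problem.

These rules presume that a few functions can stand in for all the others. For a single Markov chain this is false, and the finite-sample theory of SMC has accordingly asked for much more. Schweizer (2012), Eberle and Marinelli (2013), Marion et al. (2023) and Le Fay et al. (2026) obtain stability from spectral gaps, mixing times or related functional inequalities. Paulin et al. (2019), Mathews and Schmidler (2024), Lee and Santana-Gijzen (2024) and Han et al. (2025) permit several modes, and use such properties within modes or mixture components.

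This paper shows that in SMC one function does suffice, and identifies it. The following is a special case of the main result. Suppose that there are $L$ cycles of power tempering, each with relative effective sample size at least one half. Suppose that each mutation phase ends with an even number $\kappa$ of identical Gaussian random walk Metropolis steps. Let $\tau$ bound the inefficiency factor (integrated autocorrelation time) of the next weight under those steps. Then with $N$ particles the mean absolute error of any posterior probability is at most

$$10\,\frac{L\tau}{\kappa}+29\left(\frac LN\right)^{1/2}.$$

The mean absolute relative error of the marginal likelihood is at most twice this amount. The model enters only through $L$ and $\tau$. Other functions of the parameters may mix arbitrarily slowly.

Three lines of earlier work point to the special role of the likelihood. Syed et al. (2022, 2024) analyze tempering under the idealization that each move renders the log likelihood exactly independent of its previous value. Sivak and Crooks (2012) derive the role of its integrated autocovariance in a linear response approximation; see also arXiv:2612.40430 for limit theory with dense schedules. Closest to this paper, Guo et al. (2025, 2026) bound the error of annealed Langevin sampling and normalizing constant estimation by the Wasserstein action of the path, with no isoperimetric assumption. For a diffusion that action is an integrated autocovariance of the log likelihood. Their argument uses Girsanov's theorem and slowly changing targets. The results here cover Metropolis and Gibbs kernels on general spaces, resampling, and the large changes between targets that SMC uses. The new device is to truncate the backward recursion of the algorithm in every cycle and to charge the truncated mass against a quadratic functional.

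The paper then takes up the stopping rule itself. SABL measures RNE from variation between independent groups of particles, rather than from serial correlation, and this distinction turns out to matter. Any fixed target for the between-group RNE of the weight guarantees an error polynomial in $L$. A fixed target for its serial RNE, however close to one, can leave the algorithm needing exponentially many particles. So can perfect RNE of any finite list of functions chosen before the likelihood.

Two restrictions apply throughout. The design is fixed in advance, as it is in the second pass of SABL. The conditions concern population values of the diagnostics, and we do not show that estimates from a finite run certify those values.

Section 2 sets out the algorithm and the two measures of efficiency. Section 3 contains the main result and its extensions to a single particle and to modes of changing probability. Section 4 treats the stopping rule. Section 5 gives examples that delimit the results, and Section 6 concludes. Proofs are collected in Section 7.

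## 2 The algorithm with a fixed design

Let $\Theta$ be a standard Borel space. The distributions $\Pi_0,\ldots,\Pi_L=\Pi$ lead from the prior to the posterior, and $\Pi_\ell(f)$ denotes an expectation. The normalized weight function in cycle $\ell$ is $w_\ell=d\Pi_\ell/d\Pi_{\ell-1}$. We assume throughout that $w_\ell>0$ and that

$$v_\ell=\operatorname{var}_{\Pi_{\ell-1}}(w_\ell)<\infty .$$

The population relative effective sample size is $RESS_\ell=1/(1+v_\ell)$.

With log likelihood $h$, power tempering has $w_\ell\propto\exp[(r_\ell-r_{\ell-1})h]$, where $0=r_0<\cdots<r_L=1$. With data tempering $w_\ell$ is proportional to the conditional likelihood of the new observations. The results apply to both.

### 2.1 Overview

The algorithm starts with $N$ independent draws from $\Pi_0$. Cycle $\ell$ has three phases.

- The correction (C) phase weights the particles by $w_\ell$.
- The selection (S) phase applies multinomial, residual or stratified resampling.
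- The mutation (M) phase moves the particles independently with a Markov kernel $M_\ell$ that leaves $\Pi_\ell$ invariant.

Let $\eta_\ell$ be the empirical distribution of the particles at the end of cycle $\ell$. Put $U_0=1$ and $U_\ell=U_{\ell-1}\eta_{\ell-1}(w_\ell)$. Then $\eta_L(g)$ approximates $\Pi(g)$, and $U_L$ is the ratio of the usual marginal likelihood estimate to its true value. We measure accuracy by

$$\mathrm{Err}=\max\Big\{\sup_{0\le g\le1}E|\eta_L(g)-\Pi(g)|,\ \ \tfrac12E|U_L-1|\Big\}.$$

### 2.2 Two measures of relative numerical efficiency

For a reversible kernel $K_\ell$ with nonnegative spectrum and $f\in L^2(\Pi_\ell)$, define

$$d_\ell(f)=\sum_{j=1}^\infty\operatorname{cov}_{\Pi_\ell}(f,K_\ell^jf),\qquad RNE^{s}_\ell(f)=\frac{\operatorname{var}_{\Pi_\ell}(f)}{\operatorname{var}_{\Pi_\ell}(f)+2d_\ell(f)}. \tag{1}$$

This *serial RNE* is the measure of Geweke (1992). It depends only on the stationary time series of values of $f$ under $K_\ell$.

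For the second measure, let $Q_{n,n}f=f$ and $Q_{\ell-1,n}f=w_\ell M_\ell(Q_{\ell,n}f)$. Define

$$V_n(f)=\sum_{\ell=0}^n\Pi_\ell\Big\{\big[Q_{\ell,n}(f-\Pi_n(f))\big]^2\Big\},\qquad RNE^{g}_n(f)=\frac{\operatorname{var}_{\Pi_n}(f)}{V_n(f)}. \tag{2}$$

With multinomial resampling, $V_n(f)$ is the variance in the central limit theorem for $\eta_n(f)$ (Chopin 2004; Del Moral 2004). This *group RNE* is therefore what SABL estimates, under that resampling scheme, by comparing independent groups. Both measures are set to one when $f$ is constant.

## 3 Sufficient mixing

### 3.1 Formal conditions

**Condition 1** *(Symmetric final block.)* For $\ell=1,\ldots,L-1$, $M_\ell=H_\ell K_\ell$ and $K_\ell=A_\ell A_\ell^*$. Here $H_\ell$ and $A_\ell$ are Markov kernels that leave $\Pi_\ell$ invariant, and $A_\ell^*$ is the time reversal of $A_\ell$.

The M phase may thus begin with any invariant moves. It may end, for example, with an even number of identical Metropolis–Hastings steps, or with a Gibbs sweep followed by the same sweep in reverse order. The condition concerns the form of the kernel and places no restriction on its rate of convergence. Define

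$$\delta=\sum_{\ell=1}^{L-1}d_\ell(w_{\ell+1})=\frac12\sum_{\ell=1}^{L-1}\Big(\frac1{RESS_{\ell+1}}-1\Big)\Big(\frac1{RNE^s_\ell(w_{\ell+1})}-1\Big),\qquad \Lambda=\sum_{\ell=1}^L\frac1{RESS_\ell}. \tag{3}$$

The main result is the following.

**Proposition 1** *(Mixing of the weight is sufficient.)* Given Condition 1, for every $N\ge1$,

$$\mathrm{Err}\le20\left[\delta+(\Lambda/N)^{1/2}\right]. \tag{4}$$

If $\log w_{\ell+1}\in L^2(\Pi_\ell)$, the bound remains true when the term $d_\ell(w_{\ell+1})$ of $\delta$ is replaced with $d_\ell(\log w_{\ell+1})+KL(\Pi_\ell\Vert\Pi_{\ell+1})$.

*Proof.* See Section 7. ■

For power tempering $d_\ell(\log w_{\ell+1})=(r_{\ell+1}-r_\ell)^2d_\ell(h)$. The second form therefore uses the autocovariances of the log likelihood itself, and is useful when the power increments are small.

**Corollary 1** *(Number of Metropolis steps.)* In Condition 1 let $K_\ell=P_\ell^\kappa$, where $\kappa$ is even and $P_\ell$ is reversible with nonnegative spectrum. Suppose that every $RESS_\ell\ge1/2$ and that $1+2\sum_{j\ge1}\rho_{\ell j}\le\tau$, where $\rho_{\ell j}$ is the stationary autocorrelation of $w_{\ell+1}$ at lag $j$ under $P_\ell$. Then

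$$\mathrm{Err}\le10L\tau/\kappa+29(L/N)^{1/2}.$$

*Proof.* The autocovariances under $P_\ell$ are nonnegative and nonincreasing. Their sum over positive multiples of $\kappa$ is therefore at most $1/\kappa$ times their sum over all positive lags. Since $v_{\ell+1}\le1$, this gives $\delta\le L\tau/2\kappa$. Also $\Lambda\le2L$. ■

Gaussian random walk Metropolis kernels have nonnegative spectrum (Baxendale 2005, Lemma 3.1).

### 3.2 Discussion

The kernels in Proposition 1 need not have a spectral gap, and need not even be irreducible. Slow mixing matters only to the extent that it appears in the likelihood. For example, if relabeling the components of a mixture preserves the prior, the likelihood and the kernels, then $\delta$ is the same as for the chain that ignores the labels.

Adding up the one-cycle discrepancies $\Pi_\ell|M_\ell w_{\ell+1}-1|$ would give a bias bound of order $L(\tau/\kappa)^{1/2}$. Accuracy $\varepsilon$ would then call for $L^2\tau/\varepsilon^2$ steps per cycle. Corollary 1 needs only a multiple of $L\tau/\varepsilon$, and Section 5.1 shows that the linear dependence on $\delta$ cannot be improved. The sampling term is present even with exact draws in the M phase, for then $\operatorname{var}(U_L)=\prod_\ell(1+v_\ell/N)-1$.

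The bound extends to posterior moments. For $|g|\le1$ we have $E|U_L\eta_L(g)-\Pi(g)|\le4\,\mathrm{Err}$. Now let $g$ have posterior mean zero and variance one. Truncating $g$ at $\pm t$ and using $E[U_L\eta_L(f)]=\Pi(f)$ gives $E|U_L\eta_L(g)|\le4t\,\mathrm{Err}+2/t$. The best $t$ yields $E|U_L\eta_L(g)|\le6\,\mathrm{Err}^{1/2}$.

### 3.3 A single particle

When $N=1$ the algorithm is annealed importance sampling (Neal 2001). There is then no resampling noise, and the sampling term can be sharpened.

**Proposition 2** *(Annealed importance sampling.)* Given Condition 1 with every $H_\ell$ the identity, let $N=1$ and

$$s^2=v_1+\sum_{\ell=1}^{L-1}\frac{v_{\ell+1}}{RNE^s_\ell(w_{\ell+1})}=\sum_{\ell=1}^Lv_\ell+2\delta .$$

Then $\frac12E|U_L-1|\le40s$, and the distribution of the final particle is within $40s$ of $\Pi$ in total variation.

*Proof.* See Section 7. ■

The quantity $s$ is the numerical standard error that one would calculate by treating every stage as if it were in equilibrium. Proposition 2 shows that this calculation bounds the actual error up to a constant, with no allowance for burn-in. It is the counterpart, for general discrete-time kernels, of the diffusion bounds of Guo et al. (2025, 2026).

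### 3.4 Modes of changing probability

If tempering shifts probability between modes that the kernel rarely connects, then the weight has a slow component and $\delta$ is large. Reweighting can absorb that component. It is enough for an upper envelope of the weight to mix.

**Condition 2** *(Envelope.)*

(a) $w_\ell\le\overline w<\infty$ for all $\ell$.

(b) For $\ell=1,\ldots,L-1$, $w_{\ell+1}\le\beta_\ell\widetilde w_\ell$, where $\beta_\ell$ is a constant, $\widetilde w_\ell\in L^2(\Pi_\ell)$ and $\Pi_\ell(\widetilde w_\ell)=1$.

**Proposition 3** *(Mixing of an envelope is sufficient.)* Given Conditions 1 and 2, let $B=\prod_\ell\beta_\ell$ and $\widetilde\delta=\sum_\ell d_\ell(\widetilde w_\ell)$. Then

$$\mathrm{Err}\le6(B\widetilde\delta)^{1/2}+6L(B\overline w/N)^{1/2}.$$

*Proof.* See Section 7. ■

To apply the result, choose in each cycle any finite partition of $\Theta$ into cells $\Theta_k$ of positive probability. Let $\widetilde w_\ell=w_{\ell+1}\Pi_\ell(\Theta_k)/\Pi_{\ell+1}(\Theta_k)$ on $\Theta_k$. Let $\sigma_\ell^2$ be the average over cells, with weights $\Pi_\ell(\Theta_k)$, of the asymptotic variance of $\widetilde w_\ell$ for the chain $P_\ell$ with all moves out of the cell rejected.

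**Corollary 2** *(Mixing of the weight within modes.)* Given Conditions 1 and 2(a), let $K_\ell=P_\ell^\kappa$, where $\kappa$ is even and $P_\ell$ is reversible with nonnegative spectrum. Then Proposition 3 applies with

$$\beta_\ell=\max_k\frac{\Pi_{\ell+1}(\Theta_k)}{\Pi_\ell(\Theta_k)},\qquad\widetilde\delta\le\frac1\kappa\sum_\ell\sigma_\ell^2.$$

*Proof.* See Section 7. ■

The partitions are used only in the analysis and may change from cycle to cycle. Nothing is assumed about the rate of movement between cells.

## 4 The stopping rule for the mutation phase

This section assumes multinomial resampling. The kernels $M_\ell$ are arbitrary invariant kernels, and Conditions 1 and 2 are not imposed.

### 4.1 Accuracy

Define

$$S=\sum_{\ell=0}^{L-1}V_\ell(w_{\ell+1})^{1/2}=\sum_{\ell=0}^{L-1}\left[\frac{v_{\ell+1}}{RNE^g_\ell(w_{\ell+1})}\right]^{1/2}.$$

Let $W_n=\sum_{\ell\le n}\operatorname{var}_{\Pi_\ell}(Q_{\ell,n}1)$, which is the variance in the central limit theorem for $U_n$.

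**Proposition 4** *(Group RNE of the weight.)* For every $N\ge1$ and every $g$ with $0\le g\le1$,

$$V_L(g)\le S^2+L+1,\qquad E[\eta_L(g)-\Pi(g)]^2\le\frac{8(2S^2+L+1)}N,\qquad E|U_L-1|\le\frac{6S}{N^{1/2}}.$$

Moreover $\max_{n\le L}W_n\le S^2\le4L^2\max_{n\le L}W_n$.

*Proof.* See Section 7. ■

Suppose that the SABL default targets, $0.5$ for RESS and $0.4$ for RNE, are met in population with the next weight as tracking function. Then every posterior probability has mean square error at most $56L^2/N$. The last part of the proposition is a converse: the variances $W_n$ are polynomial in $L$ if and only if $S$ is.

The principle that an accurate normalizing constant implies an accurate sample is known (Vaikuntanathan and Jarzynski 2009; Grosse et al. 2016). Proposition 4 turns it into a finite-sample bound in terms of a criterion that can be imposed one cycle at a time.

### 4.2 Cost

When a spectral gap does exist, the rule takes on average a bounded number of relaxation times per cycle, without knowing the gap.

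**Proposition 5** *(Cost of the rule.)* Suppose that $w_\ell\le\overline w$ and that $M_\ell=P_\ell^{\kappa_\ell}$, where $P_\ell$ has norm at most $1-\gamma$ on the mean zero functions in $L^2(\Pi_\ell)$ and $0<\gamma<1$. For $\ell=1,\ldots,L-1$ in turn, let $\kappa_\ell$ be the smallest positive integer for which $RNE_\ell^g(w_{\ell+1})\ge\rho$, where $0<\rho<1$. Then

$$\sum_{\ell=1}^{L-1}\kappa_\ell\le(L-1)\left[1+\frac1{2\gamma}\log\frac{2\overline w}{1-\rho}\right].$$

*Proof.* See Section 7. ■

## 5 Examples

### 5.1 A slowly emerging mode

Fix $a,\omega\in(0,1/2]$ and let $\theta=(y,x)\in\{0,1\}\times\mathbb R$. Under the prior $x\sim N(0,1)$ and, independently, the odds of $y=1$ are $\omega e^{-aL}$. Take $h=L(ay+x/\sqrt2)$ and $r_\ell=\ell/L$. Under $\Pi_\ell$ the coordinates remain independent, and the odds of $y=1$ are $o_\ell=\omega e^{-a(L-\ell)}$.

The kernel $M_\ell=K_\ell$ redraws $x$ from its distribution under $\Pi_\ell$, and with probability $k_\ell$ it redraws $y$ as well. It is the square of a reversible kernel of the same form, so Condition 1 holds.

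**Proposition 6** *(Sharpness.)* In this model every $RESS_\ell\ge1/2$.

(a) Let $k_\ell=(a/25)e^{-a(L-\ell)/2}$. Then $\delta\le100\omega$ and $RNE^s_\ell(w_{\ell+1})\ge1-140a\omega$ in every cycle. Nevertheless

$$E|\eta_L(y)-\Pi(y)|\ge\omega/8\quad\text{whenever}\quad100L\le N\le e^{aL}/10 .$$

(b) Let $k_\ell=0$, $\omega=1/2$, $L\ge3$ and $ae^{aL}=1$. Then $RNE^g_\ell(w_{\ell+1})\ge1/2$ in every cycle, and $V_L(y)\ge L^2/(13\log^2L)$.

*Proof.* See Section 7. ■

Part (a) has three consequences.

- Taking $L$ large and $N$ near $e^{aL}/10$ shows that $\delta$ in (4) cannot be replaced by any function that is $o(\delta)$ as $\delta\to0$.
- Taking $a$ small and fixed shows that no fixed serial RNE target below one protects against an exponential particle requirement.
- Taking $a$ proportional to $(\log L)/L$ shows that the requirement $1-RNE^s=O(1/L)$ suggested by (3) is correct up to a logarithm.

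Part (b) shows that the order $L^2$ of the variance bound in Proposition 4 is also correct up to logarithms.

### 5.2 Tracking functions that ignore the likelihood

**Proposition 7** *(No fixed list suffices.)* Let $\Pi_0$ have no atoms and let $g_1,\ldots,g_k\in L^2(\Pi_0)$. For every $L$ there are a bounded likelihood, a power tempering sequence with $RESS_\ell=5/9$, and kernels satisfying Condition 1 with the following properties. Every $g_i$ has serial RNE and group RNE equal to one in every cycle. Yet with probability at least $1-N3^{-L}$, the algorithm places no particle in a certain set of posterior probability $1/2$.

*Proof.* See Section 7. ■

## 6 Conclusions

For a fixed design, the accuracy of SMC can be established from the behavior of one scalar function in each cycle. Summed autocovariances of the next weight bound the bias for every bounded function of interest. The group RNE of that weight bounds the variance for every such function. Neither bound involves the dimension or the spectral gap.

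The implication for SABL is specific. The next weight should be a tracking function, and it should meet the RNE target on its own rather than as part of an average. Under power tempering this requires no additional likelihood evaluations.

The results do not make a finite run self-certifying. A likelihood can always be raised on a set too small for the run to find, and sample diagnostics will not reveal the change. Extending the bounds to a single adaptive pass also remains open.

## 7 Proofs of propositions

### 7.1 Preliminaries

Let $\mathcal F_\ell$ be the history through cycle $\ell$, with $\mathcal F_{-1}$ trivial. Then $U_\ell$ is $\mathcal F_{\ell-1}$-measurable. Put

$$\Gamma_\ell=U_\ell\eta_\ell,\qquad\overline\Gamma_\ell(f)=\Gamma_{\ell-1}(w_\ell M_\ell f),\qquad\overline\Gamma_0=\Pi_0,\qquad\Delta_\ell(f)=\Gamma_\ell(f)-\overline\Gamma_\ell(f).$$

The three resampling schemes are unbiased, and their conditional variances do not exceed the multinomial variance (Douc et al. 2005). Conditioning on the outcome of the S phase therefore gives

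$$E[\Delta_\ell(f)\mid\mathcal F_{\ell-1}]=0,\qquad E[\Delta_\ell(f)^2\mid\mathcal F_{\ell-1}]\le U_\ell\overline\Gamma_\ell(f^2)/N.$$

By induction $E\Gamma_\ell(f)=E\overline\Gamma_\ell(f)=\Pi_\ell(f)$. In particular $EU_\ell=1$, so $\frac12E|U_L-1|=E(1-U_L)_+$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give, for any constant $c$,

$$E\Big[\sum_\ell1\{U_\ell\le c\}\Delta_\ell(f_\ell)\Big]^2\le\frac cN\sum_\ell\Pi_\ell(f_\ell^2),\qquad E|\Delta_\ell(f)|\le\Big[\frac{\Pi_\ell(f^2)}N\Big]^{1/2}. \tag{5}$$

A *backward sequence* for a bounded function $g$ is a sequence of bounded functions $\chi_1,\ldots,\chi_L$ with $\chi_L=M_Lg$. Associate with it

$$f_\ell=w_{\ell+1}\chi_{\ell+1}\quad(0\le\ell<L),\qquad f_L=g,\qquad\epsilon_\ell=M_\ell f_\ell-\chi_\ell\quad(1\le\ell\le L).$$

Its *defect* is $e=\sum_\ell\Pi_\ell|\epsilon_\ell|$. We have $\overline\Gamma_\ell(f_\ell)-\Gamma_{\ell-1}(f_{\ell-1})=\Gamma_{\ell-1}(w_\ell\epsilon_\ell)$. Summing and taking expectations gives $|\Pi_0(f_0)-\Pi(g)|\le e$. Hence for all $n\le L$,

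$$\Big|\Gamma_n(f_n)-\Pi(g)-\sum_{\ell\le n}\Delta_\ell(f_\ell)\Big|\le R:=e+\sum_{\ell=1}^L\Gamma_{\ell-1}(w_\ell|\epsilon_\ell|),\qquad ER=2e. \tag{6}$$

Suppose that $(\chi_\ell)$ is a nonnegative backward sequence for the function $1$, and let $|g|\le1$. Put $\chi_L^g=M_Lg$, and let $\chi^g_\ell$ be $M_\ell f_\ell^g$ truncated to $[-\chi_\ell,\chi_\ell]$. By backward induction $|M_\ell f^g_\ell|\le M_\ell f_\ell$, so

$$|f^g_\ell|\le f_\ell,\qquad|\epsilon^g_\ell|\le|\epsilon_\ell|. \tag{7}$$

Thus (6) holds for $g$ with the same $R$ as for $1$.

The problem is now to find a backward sequence for $1$ that stays bounded and has a small defect. The first lemma uses the duality between integrated autocovariances and Dirichlet forms familiar from Kipnis and Varadhan (1986).

**Lemma 1** *(One cycle.)* Let $K=AA^*$, where $A$ leaves $\pi$ invariant, and define $d(\cdot)$ as in (1). Let $w\in L^2(\pi)$ be a probability density with respect to $\pi$. Let $0\le\psi\le b$, and put $D=\langle\psi,(I-K)\psi\rangle$, with the inner product of $L^2(\pi)$. Then

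$$\pi[w(K\psi)^2]\le\pi(\psi^2)-\tfrac12D+\tfrac{17}8b^2d(w).$$

If $\log w\in L^2(\pi)$, then $d(w)$ may be replaced with $d(\log w)-\pi(\log w)$.

*Proof.* Let $\zeta=A^*(\psi^2)-(A^*\psi)^2$. This is a conditional variance, so $0\le\zeta\le b^2/4$. Also $\pi(\zeta)=D$. By Jensen's inequality,

$$(K\psi)^2\le\Phi:=A[(A^*\psi)^2]=K(\psi^2)-A\zeta .$$

Here $0\le\Phi\le b^2$ and $\pi(\Phi)=\pi(\psi^2)-D$. Therefore

$$\pi[w(K\psi)^2]\le\pi(\psi^2)-D+\langle w-1,\Phi\rangle. \tag{8}$$

Let $f$ have mean zero and $d(f)<\infty$, and write $c_j=\langle f,K^jf\rangle\ge0$. The spectrum of $K$ lies in $[0,1]$. The spectral theorem and the Cauchy–Schwarz inequality give

$$|\langle Kf,\psi^2\rangle|\le\Big(\sum_{j\ge2}c_j\Big)^{1/2}\langle\psi^2,(I-K)\psi^2\rangle^{1/2}\le2b\Big(D\sum_{j\ge2}c_j\Big)^{1/2}.$$

The last step uses $\langle F,(I-K)F\rangle=\frac12E[F(\theta)-F(\theta')]^2$ for a stationary transition, together with $|\psi^2(\theta)-\psi^2(\theta')|\le2b|\psi(\theta)-\psi(\theta')|$. Next, $\|A^*f\|^2=c_1$ and $\|\zeta\|^2\le b^2D/4$, so

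$$|\langle A^*f,\zeta\rangle|\le(b/2)(Dc_1)^{1/2}.$$

Combining the two bounds,

$$|\langle f,\Phi\rangle|\le\tfrac b2\,[17\,d(f)D]^{1/2}\le\tfrac12D+\tfrac{17}8b^2d(f).$$

The choice $f=w-1$ in (8) proves the first claim.

For the second claim take $f=\log w-\pi(\log w)$. Since $\pi(\log w)\le0$, we have $w-1-f\le w-1-\log w$. The right side is nonnegative and has mean $-\pi(\log w)$. Hence $\langle w-1-f,\Phi\rangle\le-b^2\pi(\log w)$, and the claim follows. ■

**Lemma 2** *(Truncated backward recursion.)* Given Condition 1, set $\chi_L=1$. For $\ell=L-1,\ldots,1$ define

$$\Psi_\ell=K_\ell(w_{\ell+1}\chi_{\ell+1}),\qquad\psi_\ell=\min\{\max(\Psi_\ell,\tfrac12),\tfrac32\},\qquad\chi_\ell=H_\ell\psi_\ell .$$

Let $u_\ell=K_\ell\psi_\ell$ and $D_\ell=\langle\psi_\ell,(I-K_\ell)\psi_\ell\rangle$, with $u_0=1$ and $D_0=0$. Let $z_\ell=\Pi_{\ell+1}[(\chi_{\ell+1}-u_\ell)^2]$. Then $\frac12\le\chi_\ell\le\frac32$, and with either form of $\delta$ in Proposition 1 the defect satisfies

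$$e+\sum_{\ell=0}^{L-1}\big(z_\ell+\tfrac12D_\ell\big)\le5\delta. \tag{9}$$

*Proof.* The bounds on $\chi_\ell$ are immediate. Since $\epsilon_\ell=H_\ell(\Psi_\ell-\psi_\ell)$, we have $\Pi_\ell|\epsilon_\ell|\le e_\ell:=\Pi_\ell|\Psi_\ell-\psi_\ell|$.

Wherever truncation occurs, $\psi_\ell-1=\pm\frac12$ and has the sign of $\Psi_\ell-\psi_\ell$. Because $K_\ell$ is self-adjoint,

$$e_\ell=2\Pi_\ell[(\psi_\ell-1)(\Psi_\ell-\psi_\ell)]=2\Pi_{\ell+1}[\chi_{\ell+1}(u_\ell-1)]-2\Pi_\ell[\psi_\ell(\psi_\ell-1)].$$

Substitute the identities

$$2\chi(u-1)=(\chi-1)^2-(\chi-u)^2+u^2-1,\qquad2\psi(\psi-1)=(\psi-1)^2+\psi^2-1 .$$

The result is

$$e_\ell+z_\ell+\Pi_\ell[(\psi_\ell-1)^2]=\Pi_{\ell+1}[(\chi_{\ell+1}-1)^2]+\Pi_\ell(w_{\ell+1}u_\ell^2)-\Pi_\ell(\psi_\ell^2).$$

Let $\delta_\ell$ be the $\ell$th term of $\delta$. By Lemma 1 with $b=3/2$, the last two terms together are at most $-\frac12D_\ell+5\delta_\ell$. By Jensen's inequality $\Pi_\ell[(\chi_\ell-1)^2]\le\Pi_\ell[(\psi_\ell-1)^2]$.

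Now sum over $\ell=1,\ldots,L-1$. The terms $\Pi_\ell[(\chi_\ell-1)^2]$ telescope, leaving $z_0$ on the left and zero on the right. ■

### 7.2 Propositions of Section 3

**Proposition 1** *(Mixing of the weight is sufficient.)*

*Proof.* Assume $\delta<\infty$ and use the sequence of Lemma 2, so that $ER\le10\delta$. Given $0\le g\le1$, let $\overline g=g-\Pi(g)$ and define

$$T_n=\sum_{\ell\le n}1\{U_\ell\le3\}\Delta_\ell(f_\ell),\qquad T^g=\sum_{\ell\le L}1\{U_\ell\le3\}\Delta_\ell(f^{\overline g}_\ell),\qquad X=R+\max_n|T_n|.$$

By (5) and (7), both $ET_L^2$ and $E(T^g)^2$ are at most $3(\frac94\Lambda+1)/N\le10\Lambda/N$. Doob's inequality gives $E\max_n|T_n|\le2(10\Lambda/N)^{1/2}$.

On the event $\{X\le\frac12\}$ every $U_\ell$ is at most $3$. Indeed $U_0=1$. If $U_0,\ldots,U_n\le3$ with $n<L$, then (6) gives $\Gamma_n(f_n)\le\frac32$. Since $\chi_{n+1}\ge\frac12$,

$$U_{n+1}=\Gamma_n(w_{n+1})\le2\Gamma_n(f_n)\le3.$$

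On this event, therefore, (6) yields $|U_L-1|\le X\le\frac12$ and $|\eta_L(\overline g)|\le2(R+|T^g|)$. Off this event, $(1-U_L)_+$ and $|\eta_L(\overline g)|$ are at most $1\le2X$. In all cases,

$$(1-U_L)_+\le2X,\qquad|\eta_L(\overline g)|\le2X+2|T^g|. \tag{10}$$

Taking expectations, $\mathrm{Err}\le20\delta+6(10\Lambda/N)^{1/2}$, which implies (4). ■

**Proposition 2** *(Annealed importance sampling.)*

*Proof.* Retain the notation of the previous proof. For $1\le\ell<L$ define the seminorm

$$\|f\|_*^2=\langle f,(I-K_\ell^2)f\rangle=\Pi_\ell[K_\ell f^2-(K_\ell f)^2].$$

For $\ell=0$ let $\|f\|_*^2=\operatorname{var}_{\Pi_0}(f)$. In both cases $\|f\|_*^2\le\Pi_\ell(f^2)$.

With one particle and $\ell\ge1$, the conditional variance of $\Delta_\ell(f)$ is $U_\ell\Gamma_{\ell-1}\{w_\ell[K_\ell f^2-(K_\ell f)^2]\}$. Also $\Delta_L(1)=0$. Hence $ET_L^2\le3\sum_{\ell<L}\|f_\ell\|_*^2$.

Write $w=w_{\ell+1}$ and

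$$f_\ell=w(\chi_{\ell+1}-u_\ell)+(w-1)u_\ell+u_\ell .$$

Since $w^2\le2w+(w-1)^2$ and $|\chi_{\ell+1}-u_\ell|\le1$, the first term has second moment at most $2z_\ell+v_{\ell+1}$. The second has second moment at most $\frac94v_{\ell+1}$. The inequality $x^2(1-x^2)\le2(1-x)$ on $[0,1]$ gives $\|u_\ell\|_*^2\le2D_\ell$. Thus

$$\|f_\ell\|_*^2\le6(z_\ell+D_\ell)+10v_{\ell+1}.$$

By (9), $ET_L^2\le180\delta+30\sum_\ell v_\ell\le90s^2$. Then (10) and Doob's inequality give $\frac12E|U_L-1|\le10s^2+38s$. This is at most $40s$ when $s\le1/5$, and otherwise the claim is trivial.

Finally, for $0\le g\le1$,

$$|E\eta_L(g)-\Pi(g)|=|E[(1-U_L)\eta_L(g)]|\le\tfrac12E|U_L-1|.\qquad■$$

**Proposition 3** *(Mixing of an envelope is sufficient.)*

*Proof.* Every $\beta_\ell\ge1$. Put $B_\ell=\prod_{j=\ell}^{L-1}\beta_j\le B$, with $B_L=1$. Fix $t>0$ and run the recursion of Lemma 2 with $\psi_\ell=\min(\Psi_\ell,tB_\ell)$. Let $F_\ell=\Pi_\ell(\chi_\ell^2)$, $e_\ell=\Pi_\ell(\Psi_\ell-\psi_\ell)$ and $u_\ell=K_\ell\psi_\ell$. Then

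$$2\Pi_\ell(\psi_\ell^2)+2tB_\ell e_\ell=2\Pi_\ell(\psi_\ell\Psi_\ell)=2\Pi_\ell(w_{\ell+1}\chi_{\ell+1}u_\ell)\le\beta_\ell F_{\ell+1}+\Pi_\ell(\widetilde w_\ell u_\ell^2).$$

The inequality uses $2\chi u\le\beta_\ell\chi^2+u^2/\beta_\ell$ and Condition 2(b). Apply Lemma 1 to $\widetilde w_\ell$ with $b=tB_\ell$, use $F_\ell\le\Pi_\ell(\psi_\ell^2)$, and divide by $B_\ell$:

$$\frac{F_\ell}{B_\ell}+2te_\ell\le\frac{F_{\ell+1}}{B_{\ell+1}}+\tfrac{17}8t^2B\,d_\ell(\widetilde w_\ell).$$

Choose $t^2=8/(17B\widetilde\delta)$; if $\widetilde\delta=0$, let $t\to\infty$ at the end of the argument. Summing gives $F_\ell\le2B$ for all $\ell$, and $e\le1/t\le\frac32(B\widetilde\delta)^{1/2}$.

It follows that $\Pi_\ell(f_\ell^2)\le2B\overline w$. By (5), (6) and (7), for every $|g|\le1$,

$$E|\Gamma_L(g)-\Pi(g)|\le3(B\widetilde\delta)^{1/2}+(L+1)(2B\overline w/N)^{1/2}.$$

Apply this to $1$ and to $\overline g$, and use $|\eta_L(\overline g)|\le|\Gamma_L(\overline g)|+|U_L-1|$. ■

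**Corollary 2** *(Mixing of the weight within modes.)*

*Proof.* Condition 2(b) holds by construction. Let $f=\widetilde w_\ell-1$, which has mean zero in each cell. Let $P'$ be $P_\ell$ with moves between cells rejected. Rejection reduces the Dirichlet form, so $P'\ge P_\ell\ge0$ as operators. For a reversible kernel $P$,

$$\langle f,(I-P)^{-1}f\rangle=\sup_F\,[2\langle f,F\rangle-\langle F,(I-P)F\rangle].$$

Together with the argument of Corollary 1, this gives

$$\kappa\,d_\ell(f)\le\langle f,(I-P_\ell)^{-1}f\rangle\le\langle f,(I-P')^{-1}f\rangle\le\langle f,(I+P')(I-P')^{-1}f\rangle=\sigma_\ell^2.\qquad■$$

### 7.3 Propositions of Section 4

**Proposition 4** *(Group RNE of the weight.)*

*Proof.* The last assertion is also valid when $S=\infty$, by the same triangle inequalities, so assume $S<\infty$. In $\bigoplus_{\ell=0}^LL^2(\Pi_\ell)$, let $q_n$ have components $Q_{\ell,n}(w_{n+1}-1)$ for $\ell\le n$ and zero for $\ell>n$. Then $\|q_n\|^2=V_n(w_{n+1})$.

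Since $Q_{\ell,n}w_{n+1}=Q_{\ell,n+1}1$, the sum $q_0+\cdots+q_{n-1}$ has components $Q_{\ell,n}1-1$ for $\ell\le n$. Its squared norm is therefore $W_n$. The triangle inequality gives $W_n\le S^2$ and $\|q_n\|\le W_n^{1/2}+W_{n+1}^{1/2}$, which proves the last assertion.

By positivity $|Q_{\ell,L}\overline g|\le Q_{\ell,L}1$. Hence $V_L(g)\le W_L+L+1\le S^2+L+1$.

If $\Pi_n(f)=0$, then $\Gamma_n(f)=\sum_{\ell\le n}\Delta_\ell(Q_{\ell,n}f)$. Let $\widetilde\Gamma_n(f)$ be this sum with the factors $1\{U_\ell\le2\}$ inserted. By (5), $E\widetilde\Gamma_n(f)^2\le2V_n(f)/N$. Put

$$Y=\sum_{n<L}|\widetilde\Gamma_n(w_{n+1}-1)|,$$

so that $EY^2\le2S^2/N$ by Minkowski's inequality.

Because $U_{n+1}-U_n=\Gamma_n(w_{n+1}-1)$, induction on $n$ shows that on $\{Y\le\frac12\}$ we have $|U_n-1|\le Y$ for all $n$, and all the inserted factors equal one. Therefore

$$\eta_L(\overline g)^2\le4Y^2+4\widetilde\Gamma_L(\overline g)^2,\qquad(1-U_L)_+\le2Y.$$

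Taking expectations gives the two finite-sample bounds. ■

**Proposition 5** *(Cost of the rule.)*

*Proof.* Let $\alpha_\ell=\sup_fV_\ell(f)/\operatorname{var}_{\Pi_\ell}(f)$, so that $\alpha_0=1$ and $\alpha_\ell\ge1$. For $f$ with mean zero, (2) gives $V_\ell(f)=\Pi_\ell(f^2)+V_{\ell-1}(w_\ell M_\ell f)$. After $\kappa$ steps in cycle $\ell$ we therefore have

$$V_\ell(f)/\operatorname{var}_{\Pi_\ell}(f)\le1+\alpha_{\ell-1}\overline w(1-\gamma)^{2\kappa}.$$

In particular $\kappa_\ell$ is finite. Let $x_\ell=\alpha_{\ell-1}\overline w(1-\gamma)^{2(\kappa_\ell-1)}$. If $\kappa_\ell=1$, then $x_\ell\ge1$. Otherwise the target was missed after $\kappa_\ell-1$ steps, so $x_\ell>1/\rho-1$. In both cases $x_\ell\ge1-\rho$, and hence $\alpha_\ell\le1+x_\ell\le2x_\ell/(1-\rho)$. Iterating,

$$1\le\alpha_{L-1}\le\Big(\frac{2\overline w}{1-\rho}\Big)^{L-1}\exp\Big[-2\gamma\sum_{\ell=1}^{L-1}(\kappa_\ell-1)\Big].$$

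Take logarithms. ■

### 7.4 Propositions of Section 5

**Proposition 6** *(Sharpness.)*

*Proof.* Let $p_\ell=o_\ell/(1+o_\ell)$. The weight factors as $w_{\ell+1}=\xi_\ell(x)\lambda_\ell(y)$, where $\lambda_\ell(1)=p_{\ell+1}/p_\ell$ and $\lambda_\ell(0)=(1+o_\ell)/(1+o_{\ell+1})$. Under $\Pi_\ell$ the two factors are independent with mean one, and

$$\Pi_\ell(\xi_\ell^2)=e^{1/2},\qquad\operatorname{var}_{\Pi_\ell}(\lambda_\ell)\le p_\ell(e^a-1)^2\le1.7a^2p_\ell .$$

Since $p_\ell\le1/3$, it follows that $0.64\le v_{\ell+1}\le1$.

(a) The autocovariance of $w_{\ell+1}$ at lag $j\ge1$ is $(1-k_\ell)^j\operatorname{var}_{\Pi_\ell}(\lambda_\ell)$. Hence

$$d_\ell(w_{\ell+1})\le1.7a^2o_\ell/k_\ell=42.5\,a\omega e^{-a(L-\ell)/2}.$$

This gives the stated bound on serial RNE. Since $1-e^{-a/2}\ge7a/16$, we also obtain $\delta\le100\omega$ and $\sum_{\ell=1}^Lk_\ell\le1/10$.

For $f\ge0$ we have $M_\ell f\ge(1-k_\ell)E_{\Pi_\ell}(f\mid y)$. Consequently

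$$\Pi_0(y\,Q_{0,L}y)\ge p_L\prod_\ell(1-k_\ell)\ge0.9p_L,\qquad\Pi_0[(1-y)Q_{0,L}y]\le0.1p_L .$$

Let $\Omega$ be the event that no initial particle has $y=1$. Then $P(\Omega^c)\le No_0\le0.05$. Since $E[\Gamma_L(y)\mid\mathcal F_0]=\eta_0(Q_{0,L}y)$, we have $E[\Gamma_L(y)1_\Omega]\le0.1p_L$. By Markov's inequality,

$$P[\Omega,\ \Gamma_L(y)\ge p_L/4]\le0.4 .$$

Next, $\lambda_\ell\ge\lambda_\ell(0)$ implies $U_L\ge\frac23\prod_{\ell<L}\eta_\ell(\xi_\ell)$. The $x$ coordinates are redrawn in every cycle, so the factors in this product are independent. Each has mean one and variance at most $0.65/N$. For $N\ge100L$ the product has variance below $0.0066$, and Chebyshev's inequality gives $P(U_L<\frac12)\le0.11$.

Thus $\eta_L(y)<p_L/2$ with probability at least $0.44$. Since $p_L\ge2\omega/3$, the mean absolute error is at least $\omega/8$.

(b) The equation $ae^{aL}=1$ implies $1/L<a<1/2$, and hence $a<(\log L)/L$. Put $G_n=\sum_{\ell<n}[p_\ell(1-p_\ell)]^{-1}$. Each term lies between $1/o_\ell$ and $9/(4o_\ell)$, so summing the geometric series gives $a^{-2}\le G_L\le6a^{-2}$.

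Now $M_\ell$ is conditional expectation given $y$, and direct evaluation of (2) yields

$$V_n(w_{n+1})=v_{n+1}+e^{1/2}(p_{n+1}-p_n)^2G_n,\qquad V_L(y)\ge e^{1/2}[p_L(1-p_L)]^2G_L .$$

Since $p_{n+1}-p_n\le a/4$, the first expression is at most $v_{n+1}+0.62\le2v_{n+1}$. Since $p_L=1/3$, the second is at least $1/(13a^2)$. ■

**Proposition 7** *(No fixed list suffices.)*

*Proof.* Lyapunov's convexity theorem states that the range of a finite atomless measure with values in a Euclidean space is convex. Any measurable set can therefore be split into two parts with equal prior probability and equal integrals of every $g_i$.

Split $\Theta$ repeatedly in this way, and use the successive splits as the binary digits of a variable $u(\theta)$. Under the prior $u$ is uniform on $(0,1)$, and $E(g_i\mid u)=\Pi_0(g_i)$. Redefine $u$ on a null set so that it is positive everywhere.

Take the likelihood $u^{3^L-1}$ and the powers $r_\ell=(3^\ell-1)/(3^L-1)$. Under $\Pi_\ell$ the density of $u$ is $3^\ell u^{3^\ell-1}$. Thus $w_{\ell+1}=3u^{2\cdot3^\ell}$ and $\Pi_\ell(w_{\ell+1}^2)=9/5$.

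Let $M_\ell=K_\ell$ redraw $\theta$ from its conditional distribution given $u$, which is the same under every $\Pi_\ell$. This kernel is an orthogonal projection, so Condition 1 holds. Also $M_\ell g_i=\Pi_\ell(g_i)$, so both (1) and (2) give RNE equal to one.

The set $\{u^{3^L}\ge1/2\}$ has posterior probability $1/2$ and prior probability at most $3^{-L}$. The algorithm never creates a new value of $u$. It can therefore end with a particle in this set only if it starts with one. ■
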